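# An Elementary Proof of Stability and Linear Convergence for Scalar Federated LQR

Claude

*Autonomous unpublished manuscript*

**Abstract.** ScalarFedLQR, due to Rostami, Talebi and Kia, learns a common linear quadratic regulator (LQR) gain from one random projection of each agent's gradient estimate per round. We give an elementary proof of its stability and linear convergence guarantees. The original analysis splits the projection error in two and applies a vector Bernstein inequality to each part. We use instead the fact that every coordinate of this error is a weighted sum of independent signs, so the concentration step reduces to $\cosh x\le e^{x^2/2}$. The stepsize range, confidence level and convergence rate are unchanged. The hypothesis is weaker: its constant is explicit, its second-order term disappears, and no bound on the largest deviation among the agents is needed.

## I. Introduction

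Policy gradient methods can solve the LQR problem without a model, even though the cost is nonconvex in the feedback gain [1], [2]. A fleet of agents can share the required experiments through a server, as in FedLQR [3]. Each agent must then upload $d$ numbers per round, where $d$ is the number of entries of the gain.

Rostami, Talebi and Kia [4] reduce this upload to one scalar and a seed. In their algorithm, ScalarFedLQR, each of $M$ agents reports the inner product of its gradient estimate with a random sign vector. They prove that, under a relative accuracy condition and with high probability, every iterate is stabilizing and the cost converges linearly.

The main step in [4] is a bound on the error caused by the projections. That error is split into a part due to the mean of the local estimates and a part due to their dispersion. For each part, the authors compute an almost-sure bound and a variance, and then invoke a Bernstein inequality from matrix concentration theory [5]. Their subsequent work [6] treats heterogeneous agents, unreliable channels and more general directions, with a projection bound of the same two-term form.

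For sign vectors, these steps can be omitted. If $z\in\{\pm1\}^d$ is uniform, then $zz^\top-I$ has zero diagonal, and the other entries of any one row are independent signs. Each coordinate of the projection error therefore has a Gaussian tail bound, whatever the local estimates are. Adding the squared coordinates gives the required estimate, and with it the following result.

**Theorem** (Linear convergence, informal). *Suppose the local gradient estimates have relative error at most $\epsilon<\beta<1$ and*
$$M\ \ge\ \frac{2(d-1)(1+\epsilon)^2}{(\beta-\epsilon)^2}\,\log\frac{2dT}{\delta}.$$
*Then, for a suitable constant stepsize and with probability at least $1-\delta$, each of the first $T$ rounds preserves stability and multiplies the optimality gap by at most $1-(\mu_c/L_c)(1-\beta)^2/(1+\beta)^2$. Here $L_c$ and $\mu_c$ are the smoothness and Polyak–Łojasiewicz (PL) constants of the cost.* □

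The coordinatewise argument comes from numerical linear algebra. Baston and Nakatsukasa [7, Sec. 6] use it to analyze the diagonal estimator of Bekas, Kokiopoulou and Saad [8], which averages the entrywise products $z\odot Hz$ for a matrix $H$. Since $zz^\top a=z\odot(\mathbf 1a^\top)z$, the server in ScalarFedLQR computes such an estimator, with a different rank-one matrix for each probe. Our contribution is to make this connection and use it to simplify the analysis of [4]. The deterministic part is the standard analysis of gradient descent with relative error, which [4] also uses. The same stepsize and rate appear in [9, Sec. 5.1].

§II fixes the setting and §III recalls the algorithm. §IV proves stability and convergence and recovers the statements of [4], and §V concludes. Both lemmas are proved in full in the appendix. The algorithm is unchanged, so we refer to [4] for experiments.

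## II. Problem Formulation and Objective

As in the analysis of [4], the $M$ agents have identical unknown dynamics
$$x_{k+1}=Ax_k+Bu_k,\qquad \mathbb E[x_0x_0^\top]\succ0,$$
and apply a common feedback $u_k=-Kx_k$. We identify $K\in\mathbb R^{n_u\times n_x}$ with a vector in $\mathbb R^d$, where $d=n_un_x$, and write $\|\cdot\|$ for the Euclidean norm and the operator norm it induces. For $Q,R\succ0$, the average cost of the fleet is
$$J(K)=\mathbb E\sum_{k=0}^\infty\big(x_k^\top Qx_k+u_k^\top Ru_k\big).$$
Let $\mathcal S$ be the set of gains for which $A-BK$ is Schur stable, and put $\mathcal S_c:=\{K\in\mathcal S:J(K)\le c\}$.

**Assumption 1** (Initialization). The initial gain $K_0$ lies in $\mathcal S_c$. □

We start from the same standard properties of the LQR cost as [4]; see [1], [2]. The set $\mathcal S$ is open, $J$ is smooth on $\mathcal S$, and $\mathcal S_c$ is compact. Moreover, there are $L_c,\mu_c>0$ such that, for all $K\in\mathcal S_c$,
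$$\|\nabla^2J(K)\|\le L_c,\tag{1}$$
$$\tfrac12\|\nabla J(K)\|^2\ge\mu_c\big(J(K)-J^\star\big),\qquad J^\star:=\min_{\mathcal S_c}J.\tag{2}$$
These facts do not involve the algorithm, and they are the only results our proof takes from the literature. The objective is to show that the iterates stay in $\mathcal S_c$ while $J(K_t)-J^\star$ decays geometrically.

## III. The ScalarFedLQR Algorithm

Round $t$ of the algorithm of [4] has three steps.

1. Agent $n$ receives $K_t$ and uses rollouts to form a zeroth-order estimate $\tilde g_{t,n}$ of $g_t:=\nabla J(K_t)$.
2. It draws $z_{t,n}$ uniformly from $\{\pm1\}^d$ and sets $v_{t,n}=z_{t,n}/\sqrt d$. It uploads $v_{t,n}^\top\tilde g_{t,n}$ and the seed that generated $z_{t,n}$.
3. The server rebuilds the directions and sets $K_{t+1}=K_t-\eta\bar g_t$, where
$$\bar g_t:=\frac dM\sum_{n=1}^M\big(v_{t,n}^\top\tilde g_{t,n}\big)v_{t,n}=\frac1M\sum_{n=1}^Mz_{t,n}z_{t,n}^\top\,\tilde g_{t,n}.\tag{3}$$

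As in [4], the sign vectors of a round are independent of each other, of the past, and of that round's estimates. The estimates may otherwise have any joint law. To keep the process defined on every outcome, we take them to be zero if $K_t\notin\mathcal S$. Their mean and their root-mean-square size are denoted by
$$\tilde g_t:=\frac1M\sum_{n=1}^M\tilde g_{t,n},\qquad m_t:=\Big(\frac1M\sum_{n=1}^M\|\tilde g_{t,n}\|^2\Big)^{1/2}.$$

## IV. Stability Analysis and Convergence

We first record that a direction with small relative error gives a safe descent step. For $\beta\in[0,1)$, let
$$\eta_{\max}:=\frac{2(1-\beta)}{L_c(1+\beta)^2}.$$

**Lemma 1** (One-step descent). *Let $K\in\mathcal S_c$ and $g=\nabla J(K)$. If $\|h-g\|\le\beta\|g\|$ and $0<\eta<\eta_{\max}$, then $K-\eta h\in\mathcal S_c$ and*
$$J(K-\eta h)\le J(K)-(1-\beta)\,\eta\Big(1-\frac{\eta}{\eta_{\max}}\Big)\|g\|^2 .$$

The next lemma replaces the Bernstein argument. It assumes no similarity among the vectors being projected.

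**Lemma 2** (Projection error). *Let $a_1,\dots,a_M\in\mathbb R^d$ be fixed, let $z_1,\dots,z_M$ be independent and uniform on $\{\pm1\}^d$, and let $\ell>0$. With probability at least $1-2de^{-\ell}$,*
$$\Big\|\sum_{n=1}^M(z_nz_n^\top-I)a_n\Big\|^2\le 2(d-1)\,\ell\sum_{n=1}^M\|a_n\|^2 .$$

Stability follows by applying the two lemmas in each round.

**Theorem 1** (Stability of ScalarFedLQR). *Let Assumption 1 hold. Fix $T\ge1$, $\delta\in(0,1)$, $\beta\in[0,1)$ and $0<\eta<\eta_{\max}$, and set*
$$\theta:=\sqrt{\frac{2(d-1)\log(2dT/\delta)}{M}}.$$
*There is an event of probability at least $1-\delta$ on which the following holds. If*
$$\|\tilde g_t-g_t\|+\theta m_t\le\beta\|g_t\|\tag{4}$$
*for every $t<T$ with $K_t\in\mathcal S_c$, then $K_0,\dots,K_T$ all lie in $\mathcal S_c$, and for all $t<T$,*
$$J(K_{t+1})\le J(K_t)-(1-\beta)\,\eta\Big(1-\frac{\eta}{\eta_{\max}}\Big)\|g_t\|^2.\tag{5}$$
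*In particular, these iterates are stabilizing and their costs are nonincreasing.* □

*Proof.* Condition on the estimates of round $t$, and apply Lemma 2 with $a_n=\tilde g_{t,n}$ and $\ell=\log(2dT/\delta)$. By (3), the inequality $\|\bar g_t-\tilde g_t\|\le\theta m_t$ fails with probability at most $\delta/T$. It therefore holds for all $t<T$ on an event of probability at least $1-\delta$.

On this event, if $K_t\in\mathcal S_c$, then (4) and the triangle inequality give $\|\bar g_t-g_t\|\le\beta\|g_t\|$. Lemma 1 yields $K_{t+1}\in\mathcal S_c$ and (5). Induction on $t$ finishes the proof. ∎

As in [4], the accuracy hypothesis is itself a random event, and $\delta$ accounts only for the projections. If the hypothesis holds with probability at least $1-\delta'$, the conclusion holds with probability at least $1-\delta-\delta'$.

### A. Linear convergence under the PL condition

Take $\eta=\eta_{\max}/2=(1-\beta)/(L_c(1+\beta)^2)$. Then (5) and (2) give
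$$J(K_t)-J(K_{t+1})\ge\frac{(1-\beta)^2}{2L_c(1+\beta)^2}\|g_t\|^2\ge\frac{\mu_c(1-\beta)^2}{L_c(1+\beta)^2}\big(J(K_t)-J^\star\big).$$
Hence, on the event of Theorem 1 and under (4), for all $t\le T$,
$$J(K_t)-J^\star\le\rho^t\big(J(K_0)-J^\star\big),\qquad \rho:=1-\frac{\mu_c(1-\beta)^2}{L_c(1+\beta)^2}.\tag{6}$$
(If the initial gap is positive, the first step forces $\rho\ge0$. Otherwise all gaps vanish.) This is the stepsize and the rate of [4].

Suppose now that $\|\tilde g_{t,n}-g_t\|\le\epsilon\|g_t\|$ for all $t$ and $n$. Then $\|\tilde g_t-g_t\|\le\epsilon\|g_t\|$ and $m_t\le(1+\epsilon)\|g_t\|$. Thus (4) holds whenever $\epsilon+(1+\epsilon)\theta\le\beta$, which proves the theorem stated in §I.

For $\epsilon\le\beta/2$, it suffices that $8d\log(2dT/\delta)(1+\epsilon)^2/M\le\beta^2$. This is the scaling law announced informally in [4]. The horizon $T$ and the smallness of the zeroth-order error are implicit in that announcement and explicit in the formal theorem, to which we now turn.

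### B. Recovery of the original stability theorem

Theorem 1 of [4] has the same stepsize range as ours. It assumes that, for every $t<T$,
$$\frac1M\sum_{n=1}^M\|\tilde g_{t,n}-\tilde g_t\|^2\le\sigma_t^2,\qquad\max_n\|\tilde g_{t,n}-\tilde g_t\|\le B_t,$$
$$\|\tilde g_t-g_t\|\le\varepsilon,\qquad \varepsilon+\zeta_t\le\beta\|g_t\|.$$
Here $\zeta_t$ is the high-probability bound on $\|\bar g_t-\tilde g_t\|$ obtained there. In our notation,
$$\zeta_t=\frac{C\theta}{\sqrt2}\big(\|\tilde g_t\|+\sigma_t\big)+\frac{C\theta^2}{2}\big(\|\tilde g_t\|+B_t\big),\tag{7}$$
where $C$ is an unspecified absolute constant.

Expanding about the mean gives $m_t^2\le\|\tilde g_t\|^2+\sigma_t^2$. Hence $\theta m_t\le\zeta_t$ for every $C\ge\sqrt2$, even if the second term of (7) is deleted. The hypotheses of [4] therefore imply (4). Its stability theorem and linear rate follow with $C=\sqrt2$, and $B_t$ is never used.

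**Remark** (The constant). The restriction $C\ge\sqrt2$ loses nothing, because the projection bound of [4] is false for smaller $C$. Take $d=2$, $T=1$, and all local estimates equal to $(1,0)^\top$, with $\sigma_0=B_0=0$. Then $\|\bar g_0-\tilde g_0\|$ is the absolute value of an average of $M$ independent signs. Suppose (7) bounds it with probability at least $1-\delta$ for all $M$ and $\delta$. Letting $M\to\infty$, the central limit theorem gives $\mathbb P(|G|>C\sqrt\ell)\le4e^{-\ell}$, where $G$ is standard normal and $\ell=\log(4/\delta)$. Since $\log\mathbb P(|G|>x)\sim-x^2/2$, letting $\ell\to\infty$ forces $C\ge\sqrt2$.

## V. Conclusion

The stability and linear convergence of ScalarFedLQR follow from a tail bound for sums of signs and a one-dimensional descent estimate. The proof needs no vector or matrix concentration inequality and no splitting of the projection error, and it weakens the hypothesis of [4]. It relies on the independent signs that the algorithm uses, so it does not cover the other direction distributions or the channel effects studied in [6].

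## Appendix: Technical Details

*Proof of Lemma 1.* If $g=0$, then $h=0$ and there is nothing to prove. Otherwise $g^\top h\ge(1-\beta)\|g\|^2>0$ and $\|h\|\le(1+\beta)\|g\|$.

Put $\phi(s):=J(K-sh)$. Since $\mathcal S_c$ is compact, there is a largest $s^\star\ge0$ such that $K-sh\in\mathcal S_c$ for all $s\in[0,s^\star]$. On this interval, (1) gives
$$\phi'(s)\le-g^\top h+sL_c\|h\|^2\le-(1-\beta)\Big(1-\frac{s}{\eta_{\max}}\Big)\|g\|^2.\tag{8}$$
Because $\mathcal S$ is open, $\phi$ is smooth near $s^\star$, and maximality of $s^\star$ forces $\phi'(s^\star)\ge0$. By (8), $s^\star\ge\eta_{\max}>\eta$. Thus $K-\eta h\in\mathcal S_c$, and integrating (8) over $[0,\eta]$ gives the stated decrease. ∎

*Proof of Lemma 2.* We first recall Hoeffding's bound [10]. If $X=\sum_k\xi_kw_k$, with independent uniform signs $\xi_k$ and real weights $w_k$, then
$$\mathbb P\Big(X^2>2\ell\sum\nolimits_kw_k^2\Big)\le2e^{-\ell}.\tag{9}$$
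To prove it, we may assume $\sum_kw_k^2=1$. Then $\mathbb Ee^{\lambda X}=\prod_k\cosh(\lambda w_k)\le e^{\lambda^2/2}$. With $\lambda=\sqrt{2\ell}$, Markov's inequality gives $\mathbb P(X>\lambda)\le e^{-\ell}$, and symmetry gives (9).

Now let $y:=\sum_n(z_nz_n^\top-I)a_n$, and write $z_{ni}$ and $a_{ni}$ for the $i$th coordinates of $z_n$ and $a_n$. Since $z_{ni}^2=1$,
$$y_i=\sum_{n=1}^M\sum_{j\ne i}(z_{ni}z_{nj})\,a_{nj}.$$
For fixed $i$, the $M(d-1)$ products $z_{ni}z_{nj}$ are independent uniform signs, as one sees by conditioning on $z_{1i},\dots,z_{Mi}$. By (9) and a union bound, with probability at least $1-2de^{-\ell}$,
$$y_i^2\le2\ell\sum_{n=1}^M\sum_{j\ne i}a_{nj}^2\qquad\text{for all }i=1,\dots,d.$$
Sum over $i$. Each $a_{nj}^2$ is counted exactly $d-1$ times, which proves the lemma. ∎
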